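# STRUCTURES OF CONDITIONAL INDEPENDENCE AMONG FOUR ARBITRARY RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional independence structures of four random variables with values in arbitrary measurable spaces are determined. Only statements about disjoint sets of variables are considered. There are exactly 19834 structures: the 18478 known for finite-valued variables and 1356 others, which are listed. Besides the semigraphoid rule, 24 inference rules characterize the finite-valued case. Exactly 17 of them remain sound in general, and adding four new rules gives a complete system. None of the additional structures can be induced by a measure having a density with respect to a product of σ-finite measures.

INDEX TERMS: Conditional independence, inference rule, semigraphoid, imset, singular measure, conditional expectation operator.

## PREFACE

The method of [Studený, 1995] verifies an inference rule for conditional independence (CI) by adding imsets, that is, by cancelling entropies. It was designed for finite-valued variables and extends to measures with finite multiinformation [Studený, 2005]. The Conclusions of the former paper record two rules for four variables, (B.1) and (B.2), which imsets do not explain. The search for all such rules ended in the classification of CI-structures of four finite-valued variables [Matúš and Studený, 1995; Matúš, 1995, 1999]. Gaussian structures were treated in [Šimeček, 2006; Lněnička and Matúš, 2007].

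However, CI is also used for arbitrary random variables and σ-fields [Dawid, 1980]. There the information quantities may be infinite, and cancelling them is not justified. One wants to know which rules are laws of CI itself and which depend on finiteness. This paper gives the complete answer for four variables.

Section 1 states the results and reduces the main theorem to three assertions. Section 2 proves the soundness of the rules, using operators in place of entropies. Section 3 constructs the additional structures. Appendix A contains the combinatorial part of the proof and Appendix B treats measures with a density. The finite-valued classification is used as a cited result; the new arguments need no computer.

## NOTATION

The basic set is $N=\{X,Y,Z,U\}$. The same letters denote four random variables on a probability space, and also the completed σ-fields they generate. Juxtaposition stands for the union of sets of variables, or the join of σ-fields, and $\wedge$ for the intersection of σ-fields.

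For distinct $i,j\in N$ and $K\subseteq N\setminus\{i,j\}$, the *statement* $[ij|K]=[ji|K]$ means $i\perp j\mid K$. It is *saturated* if card $K=2$ and *marginal* if $K=\emptyset$. These 24 statements determine all CI relations between disjoint subsets of $N$ [Matúš, 1992].

A *model* is a set of statements. It is *representable* if it is exactly the set of statements valid for some four random variables. It is *discrete* if these variables can be chosen finite-valued.

Every rule is understood together with its images under permutations of $N$. It is *sound* if every representable model is closed under it. A *semigraphoid* is a model closed under
$$[ij|K],\ [ik|jK]\ \Rightarrow\ [ik|K],\ [ij|kK].\tag{S}$$
The semigraphoid properties hold for arbitrary σ-fields [Dawid, 1980] and will be used freely.

## 1. THE CLASSIFICATION

### 1.1 Finite-valued Variables

In each of the following five rules the two sides have the same sum of imsets.
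$$[XY|Z],[XZ|U],[XU|Y]\iff[XZ|Y],[XU|Z],[XY|U]\tag{E1}$$
$$[XY|Z],[YZ|U],[ZU|X],[UX|Y]\iff[YZ|X],[ZU|Y],[UX|Z],[XY|U]\tag{E2}$$
$$[ZU|XY],[XY|ZU],[XZ|\emptyset],[YU|\emptyset]\iff[XY|\emptyset],[ZU|\emptyset],[XZ|YU],[YU|XZ]\tag{E3}$$
$$[ZU|XY],[XY|Z],[XY|U],[ZU|\emptyset]\iff[XY|\emptyset],[XY|ZU],[ZU|X],[ZU|Y]\tag{E4}$$
$$[ZU|XY],[XY|Z],[XZ|U],[YU|\emptyset]\iff[XY|\emptyset],[XZ|YU],[ZU|X],[YU|Z]\tag{E5}$$
The two sides of each rule are permutations of one another.

The remaining rules have three fixed antecedents and a fourth antecedent $t$.

**(R1)** $[XY|\emptyset],[ZU|X],[ZU|Y],\,t\Rightarrow[ZU|\emptyset]$, where $t$ is $[XY|Z]$ or $[XZ|U]$.

**(R2)** $[XY|\emptyset],[ZU|Y],[XZ|U],\,t\Rightarrow[XZ|\emptyset]$, where $t$ is $[XY|Z]$, $[XY|U]$, $[ZU|X]$, $[XU|Z]$, $[YZ|U]$ or $[YU|Z]$.

**(R3)** $[XY|Z],[ZU|Y],[XZ|U],\,t\Rightarrow[XZ|Y]$, where $t$ is $[XY|\emptyset]$, $[XY|U]$, $[ZU|X]$, $[XU|Z]$, $[YZ|U]$ or $[YU|Z]$.

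**(R4)** $[ZU|XY],[XY|Z],[XY|U],\,t\Rightarrow[XY|ZU]$, where $t$ is $[XY|\emptyset]^*$ or $[XZ|U]^*$.

**(R5)** $[ZU|XY],[XY|Z],[XZ|U],\,t\Rightarrow[XZ|YU]$, where $t$ is $[XY|\emptyset]^*$, $[XY|U]^*$, $[YZ|U]^*$, $[ZU|X]$, $[XU|Z]$ or $[YU|Z]$.

Three sets of antecedents occur twice, with consequents equivalent under (S). Thus the list contains 19 rules.

FACT 1.1 ([Matúš, 1999; Šimeček, 2007; Studený, 2021]) *A model is discrete iff it is a semigraphoid closed under (E1)–(E5) and (R1)–(R5). There are 18478 discrete models.*

The rules are those of [Studený, 2021], grouped here by elementary consequents. I call (E3), (E4), (E5) and the four distinct starred rules *fragile*.

### 1.2 Arbitrary Variables

EXAMPLE 1.1 (combining Bayesian networks)
The inference from two networks in Example 3.6 of [Studený, 1995] is an instance of (E3). Take independent standard normal variables $X,Z$ and put $Y=X+Z$, $U=X-Z$. Then $Y\perp U$, and any two variables determine the others. Hence the left side of (E3) holds, but $[XY|\emptyset]$ fails. Singular Gaussian vectors such as this one were studied in [Šimeček, 2006].

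Deleting the fragile rules does not give a complete system. The following weaker forms of (E4) and (E5) are needed; the second comprises three rules.

**(N1)** The left side of (E4) together with $[ZU|X]$ implies its right side.

**(N2)** The left side of (E5) together with any one of $[ZU|X]$, $[XU|Z]$, $[YU|Z]$ implies its right side.

DEFINITION 1.1 (exceptional models)
A model is *exceptional* if, after a permutation of $N$, it has one of the following types.

- **T1:** a set of marginal and saturated statements which is not closed under (E3).
- **T2:** $\{[ZU|XY],[XY|Z],[XY|U],[ZU|\emptyset]\}$ with any subset of $\{[XY|\emptyset],[XY|ZU]\}$ added.
- **T3:** $\{[ZU|XY],[XY|Z],[XZ|U],[YU|\emptyset]\}$ with any subset of $\{[XY|\emptyset],[XZ|YU]\}$ added.
- **T4:** $\{[ZU|XY],[XY|Z],[XY|U],[XY|\emptyset]\}$ with or without $[ZU|X]$.
- **T5:** $\{[ZU|XY],[XY|Z],[XZ|U]\}$ with a nonempty subset of $\{[XY|\emptyset],[XY|U],[YZ|U]\}$ added.

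THEOREM 1.1 *For a model $M$ over four variables the following conditions are equivalent.*

1. *$M$ is representable.*
2. *$M$ is a semigraphoid closed under the 17 rules which are not fragile and under (N1), (N2).*
3. *$M$ is discrete or exceptional.*

*There are exactly 19834 such models. None of the seven fragile rules is sound.*

THEOREM 1.2 *If the joint distribution of four random variables has a density with respect to a product of σ-finite measures, then their model is discrete. No finiteness of entropy or multiinformation is required.*

Theorem 1.2 is proved in Appendix B. Theorem 1.1 rests on three assertions, proved in Section 2, Appendix A and Section 3 respectively.

ASSERTION 1.1 *The rules in condition 2 are sound.*

ASSERTION 1.2 *A model satisfying condition 2 and violating a fragile rule is exceptional.*

ASSERTION 1.3 *Every exceptional model is representable.*

*Proof of Theorem 1.1* The assertions and Fact 1.1 give the equivalence. Types T1, T2, T3 and T4 violate (E3), (E4), (E5) and (R4) respectively. Every model of type T5 violates (R5), and the largest one violates all starred rules. So no exceptional model is discrete and no fragile rule is sound.

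To count T1, consider the three partitions of $N$ into two pairs. Each partition has two marginal and two saturated statements. Its *state* records whether both marginal statements are present, and whether both saturated ones are. The states "neither", "marginal only", "saturated only" and "both" arise in 9, 3, 3 and 1 ways. Closure under (E3) means that all states other than "neither" coincide. Hence T1 contains
$$2^{12}-(12^3+12^3+10^3-2\cdot9^3)=1098$$
models.

Types T2, T3 and T4 contain $6\cdot4=24$, $24\cdot4=96$ and $6+12=18$ models. For T5 choose the pair $XY$, the variable $Z$, a nonempty subset of $\{[XZ|U],[YZ|U]\}$ and a subset of $\{[XY|\emptyset],[XY|U]\}$. Two of the twelve choices of subsets are excluded, which leaves $6\cdot2\cdot10=120$ models. The five types are disjoint and contain 1356 models in total. ∎

## 2. SOUND RULES

### 2.1 Projections

LEMMA 2.1 *Every representable model is induced by real random variables.*

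*Proof* For each variable choose a finite algebra of its events, so that these algebras contain witnesses for all statements that fail. Given four countable algebras, consider $P(A\mid K)$ for every $K\subseteq N$ and every $A$ in the algebra they jointly generate. Each such function is measurable with respect to countably many events of the variables in $K$. Adjoin these events and iterate countably many times.

For events generated by the resulting four σ-fields, conditioning on the new fields agrees with conditioning on the original ones. So the model is unchanged. Each new field is countably generated, hence generated by a real variable. ∎

Let $\mathbf x,\mathbf y,\mathbf z,\mathbf u$ be the conditional expectations given $X,Y,Z,U$, regarded as orthogonal projections in $L^2(P)$. Other bold letters have the analogous meaning, and $\mathbf e$ projects onto constants. Thus $X\perp Y$ iff $\mathbf{xy}=\mathbf e$, which holds iff $\mathbf{xyx}=\mathbf e$. Bounded functions act by multiplication.

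The next lemma is standard; compare [Mouchart and Rolin, 1984].

LEMMA 2.2 *Suppose $i\perp j\mid k$.*

a) *$\mathbf i\gamma\mathbf j=\mathbf i\gamma\mathbf{kj}$ for every bounded function $\gamma$ of $k$. In particular $\mathbf{ij}=\mathbf{ikj}$.*

b) *$\mathbf{iji}\le\mathbf{iki}$, and equality implies $i\perp k\mid j$.*

c) *If also $i\perp k\mid j$ and $W=j\wedge k$, then $i\perp jk\mid W$ and $\mathbf{ij}=\mathbf{ik}=\mathbf{iw}$.*

*Proof* Part a) is the defining factorization of conditional expectations. For a bounded function $\varphi$ of $i$ we have $E[\varphi\mid jk]=\mathbf k\varphi$, and $\mathbf j\varphi$ is a projection of this vector. Their norms agree only if they coincide, which gives b). In c) the vector is measurable with respect to both $j$ and $k$. ∎

### 2.2 Rules without Saturated Statements

LEMMA 2.3 *Rules (E1), (E2), (R1), (R2) and (R3) are sound.*

*Proof* Lemma 2.2 is used throughout.

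I. *Rule (E1).* The left side gives $\mathbf{xyx}\le\mathbf{xzx}\le\mathbf{xux}\le\mathbf{xyx}$. Equality holds everywhere, and the right side follows.

II. *Rule (E2).* The left side gives
$$\mathbf{yz}=\mathbf{yuz}=\mathbf{yuxz}=\mathbf{yuyxz}=(\mathbf{yu})(\mathbf{yz})(\mathbf{xz}).$$
Powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges [von Neumann, 1950]. Iteration therefore yields $\mathbf{yz}=\mathbf{vw}$, where $V=Y\wedge U$ and $W=X\wedge Z$. Then $\mathbf{yx}=\mathbf{yzx}=\mathbf{vw}=\mathbf{yz}$, so $[YZ|X]$ holds by Lemma 2.2b. Cyclic symmetry gives the other consequents.

III. *Rule (R1).* For $t=[XY|Z]$ we have
$$\mathbf{uzu}=(\mathbf{uxz})(\mathbf{zyu})=\mathbf{uxyu}=\mathbf e.$$
For $t=[XZ|U]$, Lemma 2.2c gives $\mathbf{uz}=\mathbf{xz}$. Hence $\mathbf{zuz}=\mathbf{zyuz}=\mathbf{zyxz}=\mathbf e$.

IV. *Rules (R2) and (R3).* In both it suffices to prove $\mathbf{xzx}\le\mathbf{xyx}$. Indeed, in (R2) the right side is $\mathbf e$, and in (R3) we obtain equality in Lemma 2.2b. The common antecedents give
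$$\mathbf{xz}=\mathbf{xuz}=\mathbf{xuyz}.$$
If both $[XY|\emptyset]$ and $[XY|Z]$ hold, then $\mathbf{xzx}=\mathbf{xu}(\mathbf{yzx})=\mathbf e$. In each remaining case we show that $\mathbf{xz}$ is $\mathbf{xy}$ multiplied on the right by a projection, which implies the inequality.

- For $t=[XY|U]$ we have $\mathbf{xuy}=\mathbf{xy}$, so $\mathbf{xz}=\mathbf{xyz}$.
- For $t=[YZ|U]$ we have $\mathbf{uz}=\mathbf{yz}$, so again $\mathbf{xz}=\mathbf{xyz}$.
- For $t=[YU|Z]$ put $W=Y\wedge Z$. Then $\mathbf{xz}=\mathbf{xuw}$, whence $\mathbf{xz}=\mathbf{xzw}=\mathbf{xw}=\mathbf{xyw}$.
- For $t=[XU|Z]$ put $W=Z\wedge U$. From $[ZU|Y]$ we get $W\perp W\mid Y$, that is, $W\subseteq Y$. Hence $\mathbf{xz}=\mathbf{xw}=\mathbf{xyw}$.
- For $t=[ZU|X]$ put $W=X\wedge U$. Then $\mathbf{xz}=\mathbf{wz}=\mathbf{wyz}$, and it remains to see that $\mathbf{wy}=\mathbf{xy}$. In (R2) both equal $\mathbf e$. In (R3), $\mathbf{xy}=\mathbf{xzy}=\mathbf{wzy}=\mathbf{wy}$. ∎

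### 2.3 Rules with a Saturated Statement

Step I below uses a conditionally independent copy. This device goes back to [Zhang and Yeung, 1997]; for its role in CI inference see [Boege, Bolt and Studený, 2024].

LEMMA 2.4 *The unstarred cases of (R5) and the rules (N2) are sound.*

*Proof* Assume $[ZU|XY]$, $[XY|Z]$, $[XZ|U]$ and $t$.

I. *The case $t=[YU|Z]$.* By Lemma 2.1 take the variables real, with law $P$. Let $Q$ have the same marginals on $XZU$ and $YZ$, and satisfy $Y\perp XU\mid Z$. Because of $[XY|Z]$ and $[YU|Z]$, the two laws also agree on $XYZ$ and on $YZU$. Under $Q$ we have $X\perp YZ\mid U$, in particular $[XZ|YU]$.

For a bounded function $\gamma$ of $Z$ put
$$a=\|E[\gamma\mid XY]\|_2,\qquad b=\|E[\gamma\mid YU]\|_2.$$
These numbers are the same under both laws. Under $P$ the vector $E[\gamma\mid XYU]$ equals $E[\gamma\mid XY]$, so $b\le a$. Under $Q$ it equals $E[\gamma\mid YU]$, so $a\le b$. Equality shows that $P$ satisfies $[XZ|YU]$ and $Q$ satisfies $[ZU|XY]$.

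Suppose that $[YU|\emptyset]$ holds too. Under $Q$, it combines with $[XY|U]$ to give $[XY|\emptyset]$ and $[YU|X]$. The latter and $[ZU|XY]$ give $[ZU|X]$. Both $[XY|\emptyset]$ and $[ZU|X]$ concern marginals shared with $P$. So $P$ satisfies the right side of (E5).

II. *The cases $t=[ZU|X]$ and $t=[XU|Z]$.* Put $W=X\wedge U$ and $W=Z\wedge U$ respectively. In both cases
$$W\subseteq U,\qquad X\perp Z\mid W,\qquad Y\perp XW\mid Z.$$
Hence $X\perp YZ\mid W$, and so $Z\perp X\mid YW$. Also $Z\perp U\mid XYW$. Together these give $Z\perp XU\mid YW$, which implies $[XZ|YU]$.

If $[YU|\emptyset]$ holds too, then $U\perp Y\mid W$. Combined with $U\perp Z\mid YW$, this gives $U\perp Y\mid ZW$. As $Y\perp W\mid Z$, we obtain $[YU|Z]$, and step I applies. ∎

The last rule needs the following consequence of Lidskii's theorem.

FACT 2.1 ([Simon, 2005], Corollary 3.8) *If $A,B$ are bounded operators on a separable Hilbert space and both $AB$ and $BA$ are of trace class, then $\operatorname{tr}AB=\operatorname{tr}BA$.*

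LEMMA 2.5 *Rule (N1) is sound.*

*Proof* Take the variables real and work in $L^2$ of their joint law. Rule (R1), with the pairs $XY$ and $ZU$ exchanged, gives $[XY|\emptyset]$. Let $\varphi,\psi,\gamma,\theta$ be bounded real functions of $X,Y,Z,U$ respectively.

Since $X\perp Y$, the operator $\mathbf x\gamma\mathbf y$ is an integral operator with the bounded kernel $E[\gamma\mid XY]$. It is therefore Hilbert–Schmidt, as is $\mathbf y\theta\mathbf x$. Hence
$$T=\varphi(\mathbf x\gamma\mathbf y)\psi(\mathbf y\theta\mathbf x)$$
is of trace class. By $[ZU|XY]$,
$$\operatorname{tr}T=E\big[\varphi\psi\,E[\gamma\mid XY]\,E[\theta\mid XY]\big]=E[\varphi\psi\gamma\theta].\tag{2.1}$$

First take $\varphi=1$. Lemma 2.2a gives $\mathbf x\gamma\mathbf y=\mathbf{xz}\gamma\mathbf y$, $\mathbf y\theta\mathbf x=\mathbf y\theta\mathbf{ux}$ and $\mathbf{uxz}=\mathbf{uz}=\mathbf e$. Exchanging the two Hilbert–Schmidt factors in the trace, we get
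$$E[\psi\gamma\theta]=\operatorname{tr}(\psi\mathbf y\theta\,\mathbf{uxz}\,\gamma\mathbf y)=\operatorname{tr}(\psi\mathbf y\theta\mathbf e\gamma\mathbf y)=E\big[\psi\,E[\theta\mid Y]\,E[\gamma\mid Y]\big].$$
This is $[ZU|Y]$.

Now let $\varphi$ be arbitrary. Since $Z\perp U$, the operator $T'=\gamma(\mathbf z\psi\mathbf u)\theta(\mathbf u\varphi\mathbf z)$ is also of trace class, and
$$\operatorname{tr}T'=E\big[\gamma\theta\,E[\varphi\mid ZU]\,E[\psi\mid ZU]\big].\tag{2.2}$$
Put $A=\varphi\mathbf{xz}$ and $B=\gamma\mathbf z\psi\mathbf y\theta\mathbf{ux}$. By Lemma 2.2a, $[XY|Z]$ and $[XY|U]$ give $T=AB$, while $[ZU|X]$ and $[ZU|Y]$ give $T'=BA$. Fact 2.1 equates (2.1) and (2.2). This is $[XY|ZU]$. ∎

Lemmas 2.3–2.5 prove Assertion 1.1.

## 3. REPRESENTATION OF THE EXCEPTIONAL MODELS

We start with finite-valued variables representing the unsaturated part of an exceptional model. We then add infinitely many components. Each step tells one chosen pair of variables a little more about the whole vector, and tells the other pairs almost nothing new. In the limit the chosen pair determines everything, so the saturated statement conditioned on it holds.

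### 3.1 Starting Measures

For $r=2,\dots,5$, the unsaturated part of a model of type T$r$ is contained in the set $\Sigma_r$ below.
$$\begin{aligned}
\Sigma_2&=\{[XY|\emptyset],[XY|Z],[XY|U],[ZU|\emptyset]\},\\
\Sigma_3&=\{[XY|\emptyset],[XY|Z],[XZ|U],[YU|\emptyset]\},\\
\Sigma_4&=\{[XY|\emptyset],[XY|Z],[XY|U],[ZU|X]\},\\
\Sigma_5&=\{[XY|\emptyset],[XY|Z],[XY|U],[XZ|U],[YZ|U]\}.
\end{aligned}$$

LEMMA 3.1 *Every subset of any $\Sigma_r$, and every set of marginal statements, is a discrete model.*

*Proof* By Fact 1.1 it suffices to show that no rule has all its antecedents in such a set. This is evident for sets of marginal statements.

Picture $[ij|k]$ as a path with ends $i,j$ and middle $k$. In each $\Sigma_r$, no two paths use the same three variables, no marginal statement concerns an edge, and $XY$ is not an edge. This excludes (S). It excludes (E1) and (E2), which use all six edges. Rules with a saturated antecedent cannot apply either.

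The remaining cases are (R1) with $t=[XY|Z]$, (R2) with $t=[XY|Z]$ or $[XY|U]$, and (R3) with $t=[XY|U]$. (Rule (R3) with $t=[XY|\emptyset]$ repeats one of these.) Each has at least three paths, which excludes $\Sigma_2$ and $\Sigma_3$.

The last case has four paths. In the other three, the marginally independent pair is the pair of ends of exactly one of three paths. This excludes $\Sigma_4$.

Finally, each case either has three different middles, or has a variable that is the middle of two paths and an end of another. Neither happens in $\Sigma_5$. ∎

### 3.2 One Extension

DEFINITION 3.1 (extension)
Let $S=(X,Y,Z,U)$ be finite-valued. An *extension* appends a finite-valued component to each variable; primes denote the enlarged variables. It *preserves* a statement if that statement holds for $S'$ whenever it holds for $S$.

It is *$\varepsilon$-conservative* on $K\subseteq N$ if
$$E\,|P(A\mid K')-P(A\mid K)|\le\varepsilon$$
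for every event $A$ determined by $S$.

For such an event $A$ and a pair $L\subset N$ put $C=1_A-P(A\mid L)$. The extension *signals $A$ to $L$* if some $\pm1$-valued function $\lambda$ of $L'$ satisfies $E[\lambda\mid S]=\kappa C$, where $\kappa\ge8^{-4}$ is a constant.

If the law of the components appended to $K$ depends on $S$ only through $K$, then the extension is 0-conservative on $K$. Below, a *sign* is a $\pm1$-valued variable. Densities of signs are taken with respect to the uniform measure.

LEMMA 3.2 *For every $A$ and $L$ there is an extension which signals $A$ to $L$ and is 0-conservative on every $K\not\supseteq L$. It preserves all marginal statements and every $[ij|k]$ with $L\not\subseteq\{i,j,k\}$.*

*Proof* Append signs $\sigma,\tau$ to the two variables of $L$, with conditional density $1+C\sigma\tau$. Take $\lambda=\sigma\tau$. Each sign separately is uniform and independent of $S$. As $E[C\mid L]=0$, the two together are uniform and independent of $L$. All claims follow. ∎

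This extension does not suffice for $L=XY$, since it can destroy $[XY|Z]$. The next lemma uses a table of which $X$ sees one row and $Y$ one column. Such tables are familiar from private simultaneous message protocols [Feige, Kilian and Naor, 1994].

LEMMA 3.3 *Let $r\in\{2,3,4,5\}$ and $\varepsilon>0$. For every $A$ there is an extension which signals $A$ to $XY$, preserves each statement of $\Sigma_r$, and is $\varepsilon$-conservative on every $K\ne XY$ with card $K\le2$.*

*Proof* I. *Construction.* Put
$$C=1_A-P(A\mid XY),\qquad C_Z=E[C\mid XYZ],\qquad C_U=E[C\mid XYU].$$
Regard these as functions on the full products of the relevant ranges, equal to zero at configurations of probability zero. All have absolute value at most 1.

A *cell* is a pair $(x_0,y_0)$ of possible values of $X$ and $Y$. Given $S=(x,y,z,u)$, call $x$ the actual row, $y$ the actual column and $(x,y)$ the actual cell.

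Conditionally on $S$, generate $(\xi,\eta,\zeta,\omega)$ independently in all cells, with the density $G_r$ below. In the cell $(x_0,y_0)$, evaluate $C,C_Z,C_U$ at $x_0,y_0$ and the actual $z,u$. The four entries are signs, except that $\omega=(\omega_1,\omega_2,\omega_3)$ is a triple of signs when $r=5$. With $\delta=1/8$, define
$$\begin{aligned}
G_2&=1+\delta\xi\zeta+\delta C_Z\eta\zeta+\delta\xi\omega+\delta C_U\eta\omega+\delta^2C\xi\eta,\\
G_3&=(1+\delta\xi\omega)(1+\delta\zeta\omega)+\delta C_Z\eta\zeta+\delta^3C\xi\eta,\\
G_4&=G_2+\delta^2\zeta\omega\ \text{ in the actual row},\qquad G_4=G_2\ \text{ elsewhere},\\
G_5&=(1+m_1\xi)(1+m_2\eta)(1+m_3\zeta)+\delta^4(C-C_U)\xi\eta,
\end{aligned}$$
where
$$m_1=\delta(\omega_1+\omega_3),\qquad m_2=\delta(\omega_2+\delta^2C_U\omega_3),\qquad m_3=\delta(\omega_1+C_Z\omega_2).$$
These functions are positive and have mean 1.

Append to $X$ the entries $\xi$ of the actual row, and to $Y$ the entries $\eta$ of the actual column. Append all entries $\zeta$ to $Z$ and all entries $\omega$ to $U$.

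For $r=4$ one preliminary step is needed. First append to $X$ an independent address, uniform on $\{1,\dots,m\}$, and then apply the construction to the enlarged $X$. The address changes no statement and none of $C,C_Z,C_U$. The number $m$ is chosen in step IV.

II. *The signal.* Let $\lambda$ be the product $\xi\eta$ in the actual cell. It is a function of $X'Y'$. The marginal density of $(\xi,\eta)$ is $1+\kappa C\xi\eta$, where $\kappa=\delta^2,\delta^3,\delta^2,\delta^4$ for $r=2,3,4,5$. Hence $E[\lambda\mid S]=\kappa C$.

III. *Preservation.* Since $E[C\mid XY]=0$, the signs appended to $X$ and $Y$ are jointly uniform given $XY$. So $[XY|\emptyset]$ is preserved.

For each $r$ the marginal density of $(\xi,\eta,\zeta)$ has the form
$$(1+\alpha\xi\zeta)(1+\beta C_Z\eta\zeta)+\kappa(C-C_Z)\xi\eta.\tag{3.1}$$
Here $(\alpha,\beta)$ is $(\delta,\delta)$ for $r=2,4$, is $(\delta^2,\delta)$ for $r=3$, and is $(\delta^2,\delta^2)$ for $r=5$.

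The last term of (3.1) is visible only in the actual cell, because no other cell contributes both $\xi$ and $\eta$. It is also the only term depending on $u$, and it vanishes when we average over $U$ given $XYZ$. Thus the joint density of $X'Y'Z'$ is
$$p(x,y,z)\prod_{\text{row }x}(1+\alpha\xi\zeta)\prod_{\text{column }y}(1+\beta C_Z\eta\zeta).$$
The first product is a function of $X'Z'$ and the second of $Y'Z'$. So $[XY|Z]$ is preserved.

The same argument preserves $[XY|U]$ for $r=2,4,5$. Indeed, for $r=2,4$ and for $r=5$ respectively, the marginal density of $(\xi,\eta,\omega)$ is
$$(1+\delta\xi\omega)(1+\delta C_U\eta\omega)+\kappa(C-C_U)\xi\eta,\qquad(1+m_1\xi)(1+m_2\eta)+\kappa(C-C_U)\xi\eta.$$

The other statements omit $X$ or $Y$. In each case the relevant marginals do not depend on the actual value of an omitted variable, and they factorize as follows.

- For $r=2$ the pair $(\zeta,\omega)$ is uniform. This preserves $[ZU|\emptyset]$.
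- For $r=3$ the pair $(\eta,\omega)$ is uniform, and $(\xi,\zeta,\omega)$ has density $(1+\delta\xi\omega)(1+\delta\zeta\omega)$. This preserves $[YU|\emptyset]$ and $[XZ|U]$.
- For $r=4$ the triple $(\xi,\zeta,\omega)$ has density $(1+\delta\xi\zeta)(1+\delta\xi\omega)$ in the actual row. Elsewhere $(\zeta,\omega)$ is uniform. This preserves $[ZU|X]$.
- For $r=5$ the triples $(\xi,\zeta,\omega)$ and $(\eta,\zeta,\omega)$ have densities $(1+m_1\xi)(1+m_3\zeta)$ and $(1+m_2\eta)(1+m_3\zeta)$. In each fixed cell, $m_1,m_2$ are functions of $U'$ and $m_3$ is a function of $Z'U'$. This preserves $[XZ|U]$ and $[YZ|U]$.

IV. *Conservation.* Let $K\ne XY$ have at most two elements. The displayed marginals show that the law of the components appended to $K$ depends on $S$ only through $K$. The single exception is $r=4$, $K=ZU$.

In that case, given the original $S$, the density of all pairs $(\zeta,\omega)$ is
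$$\frac1m\sum_{a=1}^m D_{x,a},\qquad D_{x,a}=\prod_{\text{row }(x,a)}(1+\delta^2\zeta\omega).$$
Under the uniform measure the $D_{x,a}$ are independent and have mean 1. Their variance does not depend on $m$, since the number of columns is fixed. For large $m$ the density is therefore within $\varepsilon$ of 1 in $L^1$, for every $x$.

So the joint law of $S$ and the components appended to $ZU$ is within $\varepsilon$ in $L^1$ of a law under which they are independent. The quantity $E|P(A\mid Z'U')-P(A\mid ZU)|$ is the $L^1$ norm of the $Z'U'$-marginal of $(1_A-P(A\mid ZU))\,dP$. That marginal vanishes for the independent law. Hence the quantity is at most $\varepsilon$. ∎

### 3.3 Passing to the Limit

*Proof of Assertion 1.3* Let $M$ be exceptional, labelled as in Definition 1.1. Let $\Sigma$ be its unsaturated part and $\mathcal L$ the set of conditioning pairs of its saturated statements. By Lemma 3.1, choose a finite-valued vector $S_0$ whose model is exactly $\Sigma$.

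For every $L\in\mathcal L$ we can signal any event to $L$ while preserving $\Sigma$. For T1 use Lemma 3.2. For $L=XY$ in the other types use Lemma 3.3. The remaining cases are $L=ZU$ in T2 and $L=YU$ in T3, where Lemma 3.2 applies.

For each $[ij|K]\notin M$ choose events $A$ of $i_0$ and $B$ of $j_0$ for which
$$E\,|P(A\cap B\mid K_0)-P(A\mid K_0)P(B\mid K_0)|>0.\tag{3.2}$$
Let $\beta$ be the least of these finitely many numbers. Choose $\varepsilon_n>0$ with $\sum_n\varepsilon_n<\beta/3$.

Construct successive extensions $S_1,S_2,\dots$, the $n$-th with tolerance $\varepsilon_n$. There are only countably many events in all stages. We can therefore arrange that every event of every stage is signalled to every $L\in\mathcal L$ infinitely often. The laws are consistent and define four variables, each an infinite sequence of finite-valued components. We show that their model is $M$.

I. *The statements of $\Sigma$ hold.* For events of a fixed stage, the required factorization of conditional probabilities holds at all later stages. Martingale convergence carries it to the limit, and these events generate the limit variables.

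II. *The saturated statements of $M$ hold.* Fix $L\in\mathcal L$ and an event $A$ of some stage. Put $C_n=1_A-P(A\mid L_n)$ and $v_n=EC_n^2$. The sequence $v_n$ is nonincreasing. Whenever the passage from $S_n$ to $S_{n+1}$ signals $A$ to $L$,
$$\kappa v_n=E[\lambda C_n]=E\big[\lambda\,(P(A\mid L_{n+1})-P(A\mid L_n))\big]\le(v_n-v_{n+1})^{1/2}.$$
This happens infinitely often with $\kappa\ge8^{-4}$, so $v_n\to0$. Hence the limit pair $L$ determines all four variables almost surely. The statement conditioned on $L$ follows.

III. *No other statement holds.* If $[ij|K]\notin M$, then $K\notin\mathcal L$. So the $n$-th extension is $\varepsilon_n$-conservative on $K$ for every $n$. Each of the three conditional probabilities in (3.2) changes by less than $\beta/3$ in $L^1$ on passing to the limit. The expression remains positive. ∎

## 4. APPENDIX A (proof of Assertion 1.2)

Let $M$ satisfy condition 2 of Theorem 1.1. Below, each arrow is one application of (S), whose second antecedent is among the statements assumed in that step.

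I. *Rule (E3).* Suppose that $M$ contains its left side and a statement with one conditioning variable. The double transpositions of $N$ preserve both sides of (E3), so we may take that variable to be $Z$. Each of $[XU|Z]$ and $[YU|Z]$ gives $[XY|Z]$. Further,
$$\begin{aligned}
[XY|Z]&\to[XY|\emptyset],[XZ|Y]; & [XZ|Y]&\to[XZ|YU],[ZU|Y];\\
[ZU|Y]&\to[ZU|\emptyset],[YU|Z]; & [YU|Z]&\to[YU|XZ].
\end{aligned}$$
Thus the right side holds. A model violating (E3) is therefore of type T1.

II. *Rule (E4).* Assume $[ZU|XY],[XY|Z],[XY|U]\in M$. Then
$$[XZ|\emptyset]\to[XZ|Y],[XY|\emptyset];\quad[XZ|Y]\to[XZ|YU],[ZU|Y];\quad[XZ|YU]\to[XZ|U],[XY|ZU].\tag{4.1}$$
If also $[ZU|\emptyset]\in M$, the chain closes, because $[XZ|U]\to[XZ|\emptyset],[ZU|X]$.

By symmetry, the left side of (E4) together with any statement $[ij|K]$, $i\in XY$, $j\in ZU$, implies the right side. By (N1), so does the left side together with $[ZU|X]$ or $[ZU|Y]$. Only $[XY|\emptyset]$ and $[XY|ZU]$ remain. A model violating (E4) is therefore of type T2.

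III. *Rule (E5).* Assume $[ZU|XY],[XY|Z],[XZ|U]\in M$. Put
$$\mathcal V=\{[ZU|XY],[XY|\emptyset],[XY|Z],[XY|U],[ZU|X],[ZU|Y],[XZ|U],[XU|Z],[YZ|U],[YU|Z]\}.$$
There are twelve statements outside $\mathcal V\cup\{[YU|\emptyset],[XZ|YU]\}$. Each occurs before an arrow in the following chains:
$$\begin{aligned}
&[XU|\emptyset]\text{ or }[ZU|\emptyset]\to[XZ|\emptyset]\to[XZ|Y]\to[XZ|YU],[ZU|Y];\\
&[YZ|\emptyset]\to[YZ|X]\to[YZ|XU]\to[XZ|YU],[YZ|U];\\
&[XU|Y]\to[XU|YZ]\to[XY|ZU];\\
&[YU|X]\to[YU|XZ]\to[XY|ZU]\to[XZ|YU],[XY|U].
\end{aligned}\tag{4.2}$$
If also $[YU|\emptyset]\in M$, then
$$[ZU|Y]\to[YU|Z];\qquad[YZ|U]\to[YU|Z];\qquad[XY|U]\to[YU|X]\to[YU|XZ]\to[YU|Z].$$
So any further statement other than $[XY|\emptyset]$ and $[XZ|YU]$ makes (N2) applicable. A model violating (E5) is therefore of type T3.

From now on we may assume that $M$ is closed under (E4) and (E5).

IV. *Rule (R5).* Suppose that $M$ violates a starred case of (R5). By (E5) it omits $[YU|\emptyset]$, so (4.2) gives $M\subseteq\mathcal V$. The unstarred cases of (R5) exclude $[ZU|X]$, $[XU|Z]$ and $[YU|Z]$. If $M$ contained $[ZU|Y]$, then (R3) would give $[XZ|Y]\notin\mathcal V$. Hence $M$ is of type T5.

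V. *Rule (R4).* Suppose that $M$ violates (R4). By (4.1), its symmetric versions and (E4), we have $M\subseteq\mathcal V$. If $M$ contains one of $[XZ|U]$, $[XU|Z]$, $[YZ|U]$, $[YU|Z]$, it violates a starred case of (R5) and step IV applies. Otherwise it contains $[XY|\emptyset]$. By (R1) it then contains at most one of $[ZU|X]$ and $[ZU|Y]$. Hence it is of type T4. ∎

## 5. APPENDIX B (measures with a density)

The following uniqueness property of Schrödinger's system is classical; compare [Beurling, 1960]. The proof is included because no integrability of logarithms is available here.

LEMMA B.1 *Two probability densities $\pi_k(v,w)=a_k(v)b_k(w)R(v,w)$, $k=1,2$, with finite nonnegative factors and the same two marginals are equal almost everywhere.*

*Proof* Each $a_k$ and $b_k$ is positive almost everywhere for the corresponding common marginal. So the two laws are equivalent, and $\pi_2/\pi_1=a(v)/b(w)$ with positive finite $a,b$. Equality of the marginals gives
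$$\int(\arctan a(v)-\arctan b(w))(\pi_2-\pi_1)=0.$$
The integrand is nonnegative, and positive wherever $\pi_1\ne\pi_2$. ∎

*Proof of Theorem 1.2* By Assertion 1.1 and Fact 1.1, it suffices to verify the fragile rules. Dividing by the one-dimensional marginal densities, we may take the product of the one-dimensional marginals as the dominating measure. Let $p_K$ denote the marginal densities, so that $p_i=1$.

For a statement $s=[ij|K]$ put
$$r_s=\frac{p_{iK}\,p_{jK}}{p_{ijK}\,p_K}.$$
This ratio is almost surely positive and finite, and $Er_s\le1$. The statement $s$ holds iff $r_s=1$ almost surely.

I. *Rules (E3)–(E5).* The products of $r_s$ over the two sides coincide, by cancellation. If the left side holds, the four ratios on the right have product 1. Their arithmetic mean is thus at least 1, while its expectation is at most 1. Hence each ratio equals 1.

II. *Rules (R4) and (R5) with $t=[XY|\emptyset]$.* Let $s$ be the consequent. Put $F=r_{[ZU|X]}$ and $H=r_{[ZU|Y]}\,p_{ZU}$. Cancellation shows that $r_{[XY|\emptyset]}FHr_s$ is the product of the ratios of the three fixed antecedents. Hence $r_s=1/(FH)$.

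We use the auxiliary density of [Zhang and Yeung, 1997]. By $[XY|Z]$ and $[XY|\emptyset]$ we have $\int p_{XZ}p_{YZ}\,dz=1$. Therefore
$$E\big[E[F\mid ZU]\,E[H\mid ZU]\big]\le\int p_{XZ}\,p_{YZ}\,p_{XU}\,p_{YU}=1.$$
The conditional Cauchy–Schwarz inequality and Jensen's inequality give $Er_s^{-1/2}=E\sqrt{FH}\le1$. But $r_s+2r_s^{-1/2}\ge3$, with equality only at $r_s=1$. So $s$ holds.

III. *The remaining starred rules.* Here $[ZU|XY]$, $[XY|Z]$ and $[XZ|U]$ hold, and
$$p_N=p_{XZ}\,p_{YZ}\,p_{XYU}/p_{XY}.$$

Suppose $[YZ|U]$ holds. For fixed $u$, the conditional densities of $(X,Y)$ given $(z,u)$ have the form in Lemma B.1, with $R=p_{XYU}/p_{XY}$. Their marginals do not depend on $z$. Hence $Z\perp XY\mid U$.

Suppose instead that $[XY|U]$ holds, so $p_{XYU}=p_{XU}p_{YU}$. For fixed $u$, the conditional densities of $(Y,Z)$ given $(x,u)$ have the form in Lemma B.1, with $R=p_{YZ}$. Their marginals do not depend on $x$. Hence $X\perp YZ\mid U$.

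In both cases the consequents follow. ∎

## CONCLUSIONS

### Contribution

1. CI inference for four variables now has a finite complete system of rules without any assumption on the measure.
2. Rules (B.1) and (B.2) of [Studený, 1995] are, up to (S), cases of (R1) and (R2). They hold for all measures although imsets do not yield them. In contrast, three of the five imset rules are not sound in general.
3. Approximate violations of related conditional inequalities were found in [Kaced and Romashchenko, 2013]. In the measures constructed here all antecedents hold exactly.
4. For four variables with a joint density with respect to a product of σ-finite measures, the finite-valued classification applies unchanged. This includes countably-valued variables of infinite entropy.

### Tasks to be Solved

1. Section 3 uses infinite sequences of components. I do not know which exceptional models can be represented by polynomial functions of finitely many independent normal variables.
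2. Functional dependencies are not recorded in the models studied here, although the constructions create them. The classification which includes them is not attempted.
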